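# On calmness and M-stationarity in degenerate conic bilevel programming

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C33, 90C22, 90C46, 49J53.

*Key words and phrases.* Bilevel programming, equilibrium constraints, M-stationarity, calmness, semidefinite programming, degeneracy, total variation.

**Abstract.** Explicit M-stationarity conditions for bilevel programs, and for programs with equilibrium constraints, are usually derived under nondegeneracy, a constant rank condition, or calmness of the lower level primal-dual system. We show that none of these is needed for finite-dimensional problems with a lower level constraint $g(x,y)\in K$, provided that the convex set $K$ is $C^2$-cone reducible and the constraint has a uniform error bound. This covers convex second-order cone and semidefinite lower level problems with a Slater point, whose constraints may depend on the upper level variable. Every local solution satisfies a Fritz John system of M-type at some lower level multiplier, and degeneracy alone does not make this system trivial. If the multiplier-free generalized equation is calm under perturbations, jointly with any coupling constraints, then the system holds in normal form. The sign conditions obtained are sharper than M-stationarity. The second-order chain rule is false in this setting, and the proof uses a fixed point argument instead. An example shows that reducibility cannot be omitted. The results are applied to the learning of a discrete total variation regularizer.

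## 1 Introduction

We consider mathematical programs with equilibrium constraints (MPECs) of the form

$$\min\{F(x,y)\mid 0\in G(x,y)+\widehat N_{C(x)}(y),\ x\in X,\ \Phi(x,y)\in\Omega\},\tag{1}$$

where $\widehat N$ is the regular normal cone and

$$C(x):=\{y\in\mathbb R^m\mid g(x,y)\in K\}.\tag{2}$$

Throughout, $F$, $G$ and $\Phi$ are continuously differentiable and $g$ is twice continuously differentiable. The sets $K\subseteq\mathbb R^p$ and $\Omega$ are closed and convex, and $X\subseteq\mathbb R^n$ is a convex polyhedron. If $G=\nabla_yf$, with $f(x,\cdot)$ and $C(x)$ convex, then (1) is the *convex bilevel program* with lower level solution mapping

$$S(x):=\arg\min_y\{f(x,y)\mid g(x,y)\in K\}.$$

Optimality conditions for (1) are customarily obtained in two steps. First, calmness of the perturbed generalized equation gives an abstract condition involving the coderivative of the normal cone mapping [19]. Henrion and Surowiec [12] gave evidence that this kind of calmness is far less restrictive than the partial calmness of [20]. Second, the coderivative is expressed through the data. For a fixed set $C$ one uses the chain rule

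$$D^*N_C(\bar y,\bar\eta)(w)\subseteq\bigcup_\lambda\Big(\nabla^2\langle\lambda,g\rangle(\bar y)w+\nabla g(\bar y)^TD^*N_K(g(\bar y),\lambda)(\nabla g(\bar y)w)\Big),\tag{3}$$

where $\lambda$ runs through the multipliers representing $\bar\eta$.

The second step requires more than a Slater point. For inequality constraints, [12, Th. 3.3] adds the constant rank constraint qualification (CRCQ). Another possibility is to impose calmness on systems that contain the multipliers [11], [14], [4], which is in general a stronger assumption [1]. For conic and composite problems, the usual assumptions are nondegeneracy [15] or a second-order qualification condition [16].

In the degenerate case, graphical derivatives are known for parametric conic systems [6]. Limiting coderivatives have been computed for fixed inequality systems under a 2-regularity assumption [7]. For such systems, Gfrerer and Ye [8] derived optimality conditions under 2-nondegeneracy. The formulae in [7] and [8] contain second-order terms that are absent from (3).

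The aim of this paper is to show that the optimality conditions suggested by (3) remain true when (3) fails. We assume that $K$ is $C^2$-cone reducible and that (2) has an error bound which is uniform in $x$. The latter follows from Robinson's constraint qualification. Under these two assumptions we prove the following.

* Every local solution of (1) satisfies an explicit Fritz John system of M-type at some lower level multiplier. Under the calmness condition of the first step, the multiplier of the objective equals one (Theorem 3.1).
* The coderivative of $N_K$ can be replaced by a smaller and simpler set. For semidefinite constraints this gives two matrix equations and two matrix inequalities (Corollary 3.4).
* If the homogeneous adjoint system has only trivial solutions, then the perturbed constraints of (1) are solvable with a linear estimate (Theorem 3.8).

In particular, CRCQ can be deleted from [12, Th. 3.3]. Example 3.9 shows that Theorem 3.1 fails for a convex semialgebraic set $K$ that is not reducible.

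The lower level multiplier that works need not be an extreme point of the multiplier set, nor a limit of multipliers at other feasible points (Example 3.5). We find it by Kakutani's theorem.

Several ingredients have predecessors. Fixed point proofs of multiplier rules are classical, see [9]. For scalar complementarity constraints satisfying a Guignard-type qualification, Harder [10] used a topological argument to obtain conditions between strong stationarity and M-stationarity. Our sign condition is a conic version of one of them. Choosing multipliers that maximize a curvature term is standard in sensitivity analysis [2], and Step 4 in the proof of Proposition 3.6 is a uniform version of a tangent formula of the kind established in [6].

## 2 Basic concepts and auxiliary results

All norms are Euclidean, and $\mathbb B(\omega,r)$ is a closed ball. We write $Q^\circ$ for the polar of a cone $Q$ and $\Pi_Q$ for the projection onto a closed convex set $Q$. The symbols $T$, $\widehat N$ and $N$ denote the contingent cone and the regular and limiting normal cones [18]. Normal cones are empty outside the set. The coderivative of $N_K$ is

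$$D^*N_K(q,\lambda)(d):=\{\mu\mid(\mu,-d)\in N_{\operatorname{gr}N_K}(q,\lambda)\}.$$

We put $z=(x,y)$. The perturbation mapping of (1) is

$$M(r,s):=\{z\in X\times\mathbb R^m\mid r\in G(z)+\widehat N_{C(x)}(y),\ \Phi(z)-s\in\Omega\}.\tag{4}$$

It contains no multipliers, and it perturbs neither $x\in X$ nor $g(z)\in K$. We fix $\bar z\in M(0,0)$ and set $\bar q:=g(\bar z)$.

**Definition 2.1.** *The mapping $M$ is **calm** at $(0,0,\bar z)$ if there is $L>0$ such that $\operatorname{dist}(z,M(0,0))\le L\|(r,s)\|$ for all $(r,s,z)\in\operatorname{gr}M$ near $(0,0,\bar z)$. Problem (1) is **calm in the sense of Clarke** at $\bar z$ if there is $\kappa>0$ such that, for all such points,*

$$F(z)-F(\bar z)\ge-\kappa\|(r,s)\|.\tag{5}$$

At a local solution, calmness of $M$ implies (5), because $F$ is locally Lipschitz continuous.

**Definition 2.2.** *The set $K$ is **$C^2$-cone reducible** at $\bar q$ if there are a closed convex cone $Q\subseteq\mathbb R^\ell$ and a $C^2$ mapping $\Xi$, defined near $\bar q$, such that $\Xi(\bar q)=0$, $\nabla\Xi(\bar q)$ is surjective, and $K$ coincides with $\Xi^{-1}(Q)$ near $\bar q$.*

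Polyhedra, second-order cones, the positive semidefinite cone and products of these are reducible at all their points, see [2, Sect. 3.4.4]. We do not require $Q$ to be pointed.

**Theorem 2.3** ([13], Ths. 1.17 and 1.127). *In the situation of Definition 2.2, $N_K(\bar q)=\nabla\Xi(\bar q)^TQ^\circ$. For $\lambda=\nabla\Xi(\bar q)^T\theta$ with $\theta\in Q^\circ$,*

$$D^*N_K(\bar q,\lambda)(d)=\nabla^2\langle\theta,\Xi\rangle(\bar q)d+\nabla\Xi(\bar q)^TD^*N_Q(0,\theta)(\nabla\Xi(\bar q)d).$$

**Definition 2.4** (cf. [5]). *The system (2) is **Robinson stable** at $\bar z$ if there is $\gamma>0$ such that*

$$\operatorname{dist}(y,C(x))\le\gamma\operatorname{dist}(g(x,y),K)\quad\text{for all }(x,y)\text{ near }\bar z\text{ with }x\in X.\tag{6}$$

This follows from Robinson's constraint qualification $\nabla_yg(\bar z)\mathbb R^m-T_K(\bar q)=\mathbb R^p$ [2, Th. 2.87]. Hence it holds for convex constraints with a Slater point. If $g$ does not depend on $x$, then (6) is just metric subregularity. We recall a well-known consequence.

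**Lemma 2.5.** *Assume (6). If $z$ is near $\bar z$, $x\in X$ and $\eta\in\widehat N_{C(x)}(y)$, then $\eta=\nabla_yg(z)^T\lambda$ for some $\lambda\in N_K(g(z))$ with $\|\lambda\|\le\gamma\|\eta\|$.*

*Proof.* For $\varepsilon>0$, the point $y$ locally minimizes $y'\mapsto-\langle\eta,y'\rangle+\varepsilon\|y'-y\|$ on $C(x)$. By (6), it is an unconstrained local minimizer after adding $\gamma(\|\eta\|+\varepsilon)\operatorname{dist}(g(x,y'),K)$. Fermat's rule gives $\lambda\in N_K(g(z))$ with $\|\lambda\|\le\gamma(\|\eta\|+\varepsilon)$ and $\|\eta-\nabla_yg(z)^T\lambda\|\le\varepsilon$. Let $\varepsilon\downarrow0$. □

Our sign conditions use the following set, defined for any closed convex cone $Q_0$:

$$\mathcal E(Q_0):=\operatorname{cl}\{(\mu,e)\mid\mu\in Q_0^\circ,\ e\in Q_0-(Q_0\cap\mu^\perp)\}.\tag{7}$$

It is a cone, and it is invariant under adding elements of $Q_0^\perp$ to $\mu$.

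**Lemma 2.6.** *Let $Q$ be a closed convex cone, let $\theta\in Q^\circ$, and let $Q_0\subseteq\theta^\perp$ be a nonempty face of $Q$. Then $\mathcal E(Q_0)\subseteq N_{\operatorname{gr}N_Q}(0,\theta)$.*

*Proof.* Put $Q':=Q\cap\theta^\perp$. The graph of $N_Q$ has the bi-Lipschitz parametrization $s\mapsto(s-\Pi_{Q^\circ}s,\Pi_{Q^\circ}s)$. At $\theta\in Q^\circ$, the directional derivative of $\Pi_{Q^\circ}$ is the projection onto $T_{Q^\circ}(\theta)=(Q')^\circ$, see [21]. Hence $T_{\operatorname{gr}N_Q}(0,\theta)=\operatorname{gr}N_{Q'}$. Limiting normals to a contingent cone are limiting normals to the set [18, Prop. 6.27], so

$$N_{\operatorname{gr}N_{Q'}}(0,0)\subseteq N_{\operatorname{gr}N_Q}(0,\theta).$$

Replacing $\theta$ by $\tau\theta$ and letting $\tau\downarrow0$ gives the same inclusion with $(0,0)$ on the right. Every proper face is contained in a proper exposed face, which has smaller dimension. Thus $Q_0$ is reached from $Q'$ by finitely many passages to an exposed face. It follows that $N_{\operatorname{gr}N_{Q_0}}(0,0)\subseteq N_{\operatorname{gr}N_Q}(0,\theta)$.

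Now let $\mu\in Q_0^\circ$ and $e=b_1-b_2$, where $b_1\in Q_0$ and $b_2\in Q_0\cap\mu^\perp$. For $\tau>0$ and $(q,\zeta)\in\operatorname{gr}N_{Q_0}$,

$$\langle\mu,q-\tau b_2\rangle+\langle e,\zeta\rangle\le-\langle b_2,\zeta\rangle=\tau^{-1}\langle q-\tau b_2,\zeta\rangle\le\tau^{-1}\|q-\tau b_2\|\,\|\zeta\|.$$

So $(\mu,e)$ is a regular normal to $\operatorname{gr}N_{Q_0}$ at $(\tau b_2,0)$. Let $\tau\downarrow0$ and take the closure. □

## 3 Optimality conditions without nondegeneracy

### 3.1 M-stationarity conditions

Our assumptions on the lower level are:

**(A1)** $K$ is $C^2$-cone reducible at $\bar q$, with $\Xi$ and $Q$ as in Definition 2.2.

**(A2)** The system (2) is Robinson stable at $\bar z$.

Define

$$\mathcal L(z,\lambda):=G(z)+\nabla_yg(z)^T\lambda,\qquad\Lambda:=\{\lambda\in N_K(\bar q)\mid\mathcal L(\bar z,\lambda)=0\}.$$

The set $\Lambda$ is nonempty by Lemma 2.5. It may be unbounded. The directions that are critical for all multipliers form the closed convex cone

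$$\mathcal T:=\{h\in T_X(\bar x)\times\mathbb R^m\mid\nabla(\Xi\circ g)(\bar z)h\in Q,\ \langle\lambda,\nabla g(\bar z)h\rangle=0\ \ \forall\lambda\in\Lambda\}.$$

Let $Q_0$ be the smallest face of $Q$ containing $\nabla(\Xi\circ g)(\bar z)\mathcal T$. If $\nabla\Xi(\bar q)^T\theta\in\Lambda$, then $Q\cap\theta^\perp$ is a face containing this set. Therefore

$$Q_0\subseteq\theta^\perp\quad\text{whenever }\nabla\Xi(\bar q)^T\theta\in\Lambda.\tag{8}$$

**Theorem 3.1.** *Let $\bar z$ be a local solution of (1) at which (A1) and (A2) hold. Then there are $\lambda\in\Lambda$, $\alpha\ge0$, $w\in\mathbb R^m$, $\mu\in\mathbb R^p$ and $\nu\in N_\Omega(\Phi(\bar z))$, with $(\alpha,w,\nu)\ne0$, such that*

$$0\in\alpha\nabla F(\bar z)+\nabla_z\mathcal L(\bar z,\lambda)^Tw+\nabla g(\bar z)^T\mu+\nabla\Phi(\bar z)^T\nu+N_X(\bar x)\times\{0\},\tag{9}$$

$$\mu\in D^*N_K(\bar q,\lambda)(d),\qquad d:=\nabla_yg(\bar z)w.\tag{10}$$

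*More precisely, writing $\lambda=\nabla\Xi(\bar q)^T\theta$, there is $\tilde\mu$ with*

$$\mu=\nabla^2\langle\theta,\Xi\rangle(\bar q)d+\nabla\Xi(\bar q)^T\tilde\mu,\qquad(\tilde\mu,-\nabla\Xi(\bar q)d)\in\mathcal E(Q_0).\tag{11}$$

*If (5) holds, in particular if $M$ is calm at $(0,0,\bar z)$, then one can take $\alpha=1$.*

The proof is given in Section 3.3. Note that (11) implies (10), by (8), Lemma 2.6 and Theorem 2.3.

It matters that $\mu$ does not appear in the condition $(\alpha,w,\nu)\neq0$. The usual Fritz John system for the primal-dual reformulation of (1) allows $\mu$ to be the only nonzero multiplier. For inequality constraints, that system holds at every feasible point where the active gradients $\nabla g_i$ are linearly dependent.

Here are two further conditions that give the normal form. The second connects the theorem with partial calmness.

**Proposition 3.2.** *In Theorem 3.1, let the constraint $\Phi(z)\in\Omega$ be absent. Then one can take $\alpha=1$ under either of the following conditions.*

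1. *$\nabla_y\mathcal L(\bar z,\lambda)$ is positive definite for every $\lambda\in\Lambda$.*
2. *Problem (1) is a convex bilevel program, $S(x)$ meets a fixed bounded set for all $x\in X$ near $\bar x$, and partial calmness holds. The latter means that, with the lower level value function $\varphi$ and some $L>0$,*
$$F(z)-F(\bar z)\ge-L(f(z)-\varphi(x))$$
*whenever $x\in X$, $y\in C(x)$, $z$ is near $\bar z$ and $f(z)-\varphi(x)$ is small.*

*Proof.* Under the first condition, suppose $\alpha=0$. Multiplying (9) by $(0,w)$ gives $\langle w,\nabla_y\mathcal L(\bar z,\lambda)w\rangle+\langle\mu,d\rangle=0$. Since $N_K$ is maximal monotone, (10) implies $\langle\mu,d\rangle\ge0$ [17, Th. 2.1]. Hence $w=0$, a contradiction.

Under the second condition we argue as in [12, Prop. 3.11]. If $r\in\nabla_yf(z)+N_{C(x)}(y)$ and $y'\in S(x)$, then $f(z)-\varphi(x)\le\langle r,y-y'\rangle$. Choosing $y'$ in the bounded set gives (5). □

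We next write out (11) for the two most common choices of $K$.

**Corollary 3.3.** *In Theorem 3.1, let $K=\mathbb R^p_-$. Let $I$ be the set of active indices at $\bar z$, and let $I_0$ consist of those $i\in I$ with $\langle\nabla g_i(\bar z),h\rangle<0$ for some $h\in\mathcal T$. Then*

$$\mu_i=0\ \ (i\notin I),\qquad d_i=0\ \ (i\in I\setminus I_0),\qquad\lambda_i=0,\ \mu_i\ge0,\ \mu_id_i\ge0\ \ (i\in I_0).$$

*In particular, [12, Th. 3.3] holds without CRCQ.*

*Proof.* Take $\Xi(q)=(q_i)_{i\in I}$. Then $Q_0=\mathbb R_-^{I_0}\times\{0\}$. Now use (8), together with $\mathcal E(\{0\})=\mathbb R\times\{0\}$ and $\mathcal E(\mathbb R_-)=\{(\mu,e)\mid\mu\ge0,\ \mu e\le0\}$. □

The indices in $I_0$ are biactive. Ordinary M-stationarity would also admit $\mu_i<0=d_i$ for them, so (11) is in general strictly stronger than (10).

**Corollary 3.4.** *In Theorem 3.1, let $K$ be the cone of positive semidefinite matrices, and let $E$ be the orthogonal projector onto $\ker\bar q$. There is an orthogonal projector $E_0$, independent of $F$, with $E_0\bar q=0$ and $E_0\Lambda=\{0\}$, such that the multipliers satisfy*

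$$\mu\bar q+\lambda d=0,\qquad EdE=E_0dE_0,\qquad\mu_0\preceq0,\qquad\mu_0\,d\,\mu_0\preceq0,$$

*where $\mu_0:=E_0\mu E_0$.*

*Proof.* Choose an orthonormal basis in which $\bar q=\operatorname{diag}(\bar q_{11},0)$ with $\bar q_{11}\succ0$. Take $\Xi(q)=q_{22}-q_{21}q_{11}^{-1}q_{12}$. The face $Q_0$ consists of the positive semidefinite matrices with range in a certain subspace of $\ker\bar q$. Let $E_0$ be the projector onto this subspace. By (8), $E_0\Lambda=\{0\}$.

We identify lower right blocks with their extensions by zero. With the pseudoinverse $\bar q^\dagger$, condition (11) reads

$$\mu=\tilde\mu-\lambda d\bar q^\dagger-\bar q^\dagger d\lambda,\qquad\tilde\mu=E\tilde\mu E,\qquad(\tilde\mu,-EdE)\in\mathcal E(Q_0).$$

Hence $EdE=E_0dE_0$ and $\mu_0=E_0\tilde\mu E_0$. Since $\lambda dE=\lambda EdE=0$, we get $\mu\bar q=-\lambda d(I-E)=-\lambda d$.

Finally, consider a pair $(\mu',b_1-b_2)$ from (7), before the closure is taken, and put $\mu_0':=E_0\mu'E_0$. Then $\mu_0'\preceq0$ and $\mu_0'b_2=0$, so $\mu'_0(b_1-b_2)\mu'_0\succeq0$. Both inequalities pass to the closure. □

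The following example shows why Theorem 3.1 is not accessible by the usual routes.

**Example 3.5.** Let $S(x)$, $x\in\mathbb R$, be the projection of $(x,3x,-1)$ onto the set $C\subseteq\mathbb R^3$ given by

$$g_1=\tfrac12y_1^2-y_3\le0,\qquad g_2=\tfrac12y_2^2-y_3\le0,\qquad g_3=-y_2\le0.$$

Let $F=-20x+30y_1-3y_2$. There is a Slater point, and $M$ is calm because projections are nonexpansive. For small $x\neq0$, the solution and its unique multiplier are

$$y=(x,\tfrac32x,0)+o(x),\quad\lambda=(0,1,0)+o(1)\qquad(x>0),$$

$$y=(\tfrac12x,0,0)+o(x),\quad\lambda=(1,0,0)+o(1)\qquad(x<0).$$

The objective equals $\frac{11}2x+o(x)$ and $-5x+o(x)$, respectively. So $\bar z=0$ is a local solution, with $\Lambda=\{(\tau,1-\tau,0)\mid0\le\tau\le1\}$.

For $\alpha=1$, (9) contains the equations

$$w_1+3w_2=-20,\qquad(1+\tau)w_1=-30,\qquad\mu_3=(2-\tau)w_2-3.$$

Condition (10) requires $\mu_3w_2=0$, or else $\mu_3>0>w_2$. The last equation excludes the second alternative. Now $w_2=0$ gives $\tau=\frac12$, and $\mu_3=0$ gives $\tau=\frac15$. Both choices lead to solutions of (9) and (10), with $w_3=\mu_1=\mu_2=0$. Only $\tau=\frac15$ satisfies (11). Neither multiplier is an extreme point of $\Lambda$ or a limit of multipliers for $x\ne0$.

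The chain rule (3) fails here. Consider the point $y=(t,t,t^2/2)$, $t>0$, and the normal vector with multiplier $(\frac12,\frac12,0)$. All nearby points of $\operatorname{gr}N_C$ have $y_1=y_2$. Letting $t\downarrow0$ gives $(1,-1,0)\in D^*N_C(0,(0,0,-1))(0)$, whereas the right-hand side of (3) is contained in $\{0\}\times\mathbb R^2$.

The perturbed primal-dual system is not calm at any multiplier either. Its calmness would give (9) and (10), with $\alpha=1$ and that multiplier, for every objective that is locally minimized there. For $\tau\in\{0,1\}$ this is contradicted by the above $F$. For $0<\tau<1$, all nearby primal-dual feasible points have $z=0$, but the system has no solution for the objective $F=x$.

### 3.2 A fixed point argument for the normal cone mapping

Put

$$\Gamma:=\{(x,y,\eta)\mid x\in X,\ \eta\in\widehat N_{C(x)}(y)\},\qquad\bar\eta:=-G(\bar z),\qquad\bar\omega:=(\bar z,\bar\eta).$$

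In this subsection we assume (A2) and suppose that the reduction has been carried out: $\bar z=0$, $g(0)=0$, $K=Q$, and $\Xi$ is the identity. Only the values of $g$ near $0$ will be used. We abbreviate

$$J:=\nabla g(0),\qquad A:=\nabla_yg(0),\qquad H(\lambda):=\nabla^2\langle\lambda,g\rangle(0),$$

so that $\Lambda=\{\lambda\in Q^\circ\mid A^T\lambda=\bar\eta\}$. We write $H(\lambda)[h,h']$ for the associated bilinear form. For $v\in\mathbb R^m$ we put $\hat v:=(0,v)\in\mathbb R^{n+m}$, and a subscript $y$ selects the last $m$ components of a vector.

Let $\mathcal N$ be the cone of all $(z^*,\eta^*)$ for which there are $\lambda\in\Lambda$ and $\mu$ with

$$z^*+H(\lambda)\hat\eta^*-J^T\mu\in N_X(0)\times\{0\},\qquad(\mu,A\eta^*)\in\mathcal E(Q_0).\tag{12}$$

Example 3.5 shows that $\mathcal N$ need not contain all limiting normals to $\Gamma$ at $\bar\omega$. The next result provides a substitute. For constant mappings $\sigma_k\equiv\sigma$, it says that $\mathcal N$ contains the regular normals.

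**Proposition 3.6.** *There is $c>0$ with the following property. Let $t_k\downarrow0$ and $\Gamma_k:=\Gamma\cap\mathbb B(\bar\omega,ct_k)$. Let $\sigma_k:\Gamma_k\to\mathbb R^{n+2m}$ be continuous, uniformly bounded mappings such that*

$$\limsup_{k\to\infty}\ t_k^{-1}\sup_{\omega\in\Gamma_k}\langle\sigma_k(\omega),\omega-\bar\omega\rangle\le0.\tag{13}$$

*Then there are $\omega_k\in\Gamma_k$ such that the sequence $\sigma_k(\omega_k)$ has a cluster point in $\mathcal N$.*

*Proof.* Since $\mathcal N$ is a cone, we may assume that all $\sigma_k$ take values in the closed unit ball $\mathbb B$. Choose $\varepsilon>0$ such that (6) and Lemma 2.5 apply on a neighbourhood of $\{\|x\|\le\varepsilon,\|y\|\le\varepsilon\}$. Put

$$R:=\gamma(\|\bar\eta\|+1),\qquad\Lambda_R:=\Lambda\cap\mathbb B(0,R),$$

$$\beta:=\max\{\|\nabla^2\langle\lambda,g\rangle(x,y)\|\mid\|\lambda\|\le R,\ \|x\|\le\varepsilon,\ \|y\|\le\varepsilon\},\qquad\rho:=2\beta+2.$$

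The set $\Lambda_R$ is nonempty, compact and convex.

*Step 1: a primal direction.* For $\omega^*=(z^*,\eta^*)\in\mathbb B$ and $\theta\in\Lambda_R$, define

$$\xi:=z^*+H(\theta)\hat\eta^*,\qquad h=(u,v):=\Pi_{\mathcal T}(\xi).$$

These are bounded continuous functions of $(\omega^*,\theta)$, and

$$\xi-h\in\mathcal T^\circ,\qquad\langle\xi,h\rangle=\|h\|^2.\tag{14}$$

Consider the polyhedral cone $P:=\{h'\in T_X(0)\times\mathbb R^m\mid Jh'\in\operatorname{span}Q_0\}$. Its polar is

$$P^\circ=N_X(0)\times\{0\}+J^TQ_0^\perp.\tag{15}$$

By (8), $\mathcal T=P\cap J^{-1}(Q_0+Q_0^\perp)$. By minimality of the face $Q_0$, there is $h^0\in\mathcal T$ with $Jh^0\in\operatorname{ri}Q_0\subseteq\operatorname{int}(Q_0+Q_0^\perp)$. This Slater condition yields

$$\mathcal T^\circ=P^\circ+J^T(Q_0^\circ\cap\operatorname{span}Q_0).$$

Consequently the convex set

$$W(\omega^*,\theta):=\{\mu\in Q_0^\circ\cap\operatorname{span}Q_0\mid\xi-h-J^T\mu\in P^\circ\}$$

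is nonempty. The multifunction $W$ has a closed graph.

Choose $\varepsilon_0>0$ with $\mathbb B(Jh^0,\varepsilon_0)\cap\operatorname{span}Q_0\subseteq Q_0$. Every $\mu\in W(\omega^*,\theta)$ satisfies

$$\langle\xi-h,h^0\rangle\le\langle\mu,Jh^0\rangle\le-\varepsilon_0\|\mu\|.$$

So all values of $W$ lie in one compact convex set $W_0\subseteq Q_0^\circ$. Testing with $h$ in place of $h^0$ and using (14), we also obtain

$$\langle\mu,Jh\rangle=0\qquad\forall\mu\in W(\omega^*,\theta).\tag{16}$$

*Step 2: a dual direction.* Let $\mathcal Z:=\mathbb B\times\Lambda_R\times W_0$. For $t>0$ and $(\omega^*,\theta,\mu)\in\mathcal Z$, put $e:=A\eta^*$ and let $\zeta$ be the solution of

$$\min\Big\{\tfrac12\|\zeta\|^2-\langle e,\zeta\rangle+\tfrac1{2t}\operatorname{dist}^2(\mu-\zeta,Q_0^\circ)\ \Big|\ \zeta\in Q_0^\circ\Big\}.\tag{17}$$

By strong convexity, $\zeta$ is unique and depends continuously on $(\omega^*,\mu)$. Comparison with the feasible point $0$ gives

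$$\tfrac12\|\zeta\|^2\le\langle e,\zeta\rangle,\qquad\operatorname{dist}^2(\mu-\zeta,Q_0^\circ)\le t\|e\|^2.\tag{18}$$

In particular, $\zeta$ and

$$a:=(H(\theta)h)_y+A^T\zeta$$

are bounded on $\mathcal Z$, independently of $t$.

*Step 3: a point of $\Gamma$.* All estimates in this step are uniform on $\mathcal Z$. Since $X$ is a polyhedron, $tu\in X$ for small $t$. Consider the problem

$$\min\{\psi(y)\mid y\in C(tu),\ \|y\|\le\varepsilon\},\qquad\psi(y):=\tfrac\rho2\|y-tv\|^2-\langle\bar\eta+ta,y-tv\rangle.\tag{19}$$

Because $Jh\in Q$, (6) gives $\operatorname{dist}(tv,C(tu))=O(t^2)$. Thus (19) has a solution, and its optimal value is at most $O(t^2)$.

Let $y$ be feasible in (19). From $\langle\theta,Jh\rangle=0$ and $A^T\theta=\bar\eta$ we get

$$0\ge\langle\theta,g(tu,y)\rangle\ge\langle\bar\eta,y-tv\rangle-\beta t^2\|h\|^2-\beta\|y-tv\|^2.$$

Hence

$$\psi(y)\ge\|y-tv\|^2-t\|a\|\,\|y-tv\|-\beta t^2\|h\|^2.$$

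It follows that every solution $y$ of (19) satisfies $y-tv=O(t)$. For small $t$ we therefore have $\|y\|<\varepsilon$ and

$$\eta:=\bar\eta+ta-\rho(y-tv)\in\widehat N_{C(tu)}(y),\qquad\eta-\bar\eta=O(t).\tag{20}$$

By Lemma 2.5 there is $\lambda$ with

$$\lambda\in Q^\circ,\qquad\langle\lambda,g(tu,y)\rangle=0,\qquad\|\lambda\|\le R,\qquad\eta=\nabla_yg(tu,y)^T\lambda.\tag{21}$$

The function $\psi+\langle\lambda,g(tu,\cdot)\rangle$ is strictly convex on $\mathbb B(0,\varepsilon)$ and stationary at $y$. It minorizes $\psi$ on the feasible set and agrees with $\psi$ at $y$. So $y$ is the only solution of (19).

For fixed small $t$, this solution is continuous on $\mathcal Z$. Indeed, along a convergent sequence of parameters, every cluster point of the solutions is feasible for the limit problem. By (6) and $\|y\|<\varepsilon$, the solution of the limit problem is a limit of feasible points of the approximating problems. Hence every cluster point is optimal, and uniqueness gives convergence.

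We have obtained a constant $c>0$, depending only on the data, and for all small $t$ a continuous mapping

$$\omega^t:\mathcal Z\to\Gamma\cap\mathbb B(\bar\omega,ct),\qquad\omega^t(\omega^*,\theta,\mu):=(tu,y,\eta).$$

For large $k$, consider the multifunction from $\mathcal Z$ into itself given by

$$(\omega^*,\theta,\mu)\mapsto\{\sigma_k(\omega^{t_k}(\omega^*,\theta,\mu))\}\times\arg\max_{\theta'\in\Lambda_R}H(\theta')[h,h]\times W(\omega^*,\theta).$$

It has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\omega_k^*,\theta_k,\mu_k)$. We attach the index $k$ to all associated quantities. In particular, $\omega_k=(z_k,\eta_k)\in\Gamma_k$ and $\omega_k^*=\sigma_k(\omega_k)$.

Put $\delta_k:=(y_k-t_kv_k)/t_k$. All sequences involved are bounded. After passing to a subsequence,

$$(\omega_k^*,\theta_k,\mu_k,\xi_k,h_k,e_k,\zeta_k,a_k,\lambda_k,\delta_k)\to(\omega^*,\theta,\mu,\xi,h,e,\zeta,a,\lambda,\delta).$$

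By (21), $\lambda\in\Lambda_R$. The choice of $\theta_k$ therefore gives

$$H(\lambda-\theta)[h,h]\le0.\tag{22}$$

By (18), both $\zeta$ and $\mu-\zeta$ belong to $Q_0^\circ$. Since $Jh\in Q_0$, (16) implies

$$\langle\zeta,Jh\rangle=0.\tag{23}$$

*Step 4: we show that $\delta=0$.* We have $z_k=t_k(h_k+\hat\delta_k)$. Comparing the expressions for $\eta_k$ in (20) and (21), and using $\bar\eta=A^T\theta_k$, we find

$$A^T(\lambda_k-\theta_k)=t_k\big(a-\rho\delta-(H(\lambda)(h+\hat\delta))_y\big)+o(t_k).\tag{24}$$

By (21) and Taylor's formula,

$$\begin{aligned}0\le-\langle\theta_k,g(z_k)\rangle&=\langle\lambda_k-\theta_k,g(z_k)\rangle\\&=t_k\langle\lambda_k-\theta_k,Jh_k\rangle+t_k\langle A^T(\lambda_k-\theta_k),\delta_k\rangle\\&\quad+\tfrac12t_k^2H(\lambda-\theta)[h+\hat\delta,h+\hat\delta]+o(t_k^2).\end{aligned}$$

The first term on the right is nonpositive, because $\langle\theta_k,Jh_k\rangle=0$, $\lambda_k\in Q^\circ$ and $Jh_k\in Q$. We insert (24) into the second term. The mixed terms in $h$ and $\hat\delta$ cancel, and with (22) we obtain

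$$\begin{aligned}0\le-t_k^{-2}\langle\theta_k,g(z_k)\rangle&\le\langle\zeta,A\delta\rangle-\rho\|\delta\|^2+\tfrac12H(\lambda-\theta)[h,h]-\tfrac12H(\lambda+\theta)[\hat\delta,\hat\delta]+o(1)\\&\le\langle\zeta,A\delta\rangle-(\rho-\beta)\|\delta\|^2+o(1).\end{aligned}\tag{25}$$

In particular, $\langle\theta_k,g(z_k)\rangle=O(t_k^2)$. Since $g(z_k)/t_k\to J(h+\hat\delta)$, it follows that

$$J(h+\hat\delta)\in Q,\qquad0=\langle\theta,J(h+\hat\delta)\rangle=\langle\bar\eta,\delta\rangle.$$

Every $\lambda'\in\Lambda$ then satisfies $\langle\lambda',J(h+\hat\delta)\rangle=\langle\bar\eta,\delta\rangle=0$. Thus $h+\hat\delta\in\mathcal T$, and so $J(h+\hat\delta)\in Q_0$. By (23),

$$\langle\zeta,A\delta\rangle=\langle\zeta,J(h+\hat\delta)\rangle\le0.$$

Now (25) forces $\delta=0$.

*Step 5: we show that $\omega^*\in\mathcal N$.* By Step 4, $(\omega_k-\bar\omega)/t_k\to(h,a)$. From (13), (14) and (18),

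$$0\ge\langle z^*,h\rangle+\langle\eta^*,a\rangle=\langle\xi,h\rangle+\langle e,\zeta\rangle\ge\|h\|^2+\tfrac12\|\zeta\|^2.$$

Hence $h=0$ and $\zeta=0$. Since $W$ has a closed graph, $\xi-J^T\mu\in P^\circ$.

Use Moreau's decomposition to write $\mu_k-\zeta_k=b_k+\mu_k'$, with $b_k\in Q_0$, $\mu_k'\in Q_0^\circ$ and $b_k\perp\mu_k'$. By (18), $b_k\to0$, so $\mu_k'\to\mu$. The optimality condition for (17) is

$$e_k-\zeta_k+t_k^{-1}b_k\in N_{Q_0^\circ}(\zeta_k)\subseteq Q_0.$$

Thus $(\mu_k',e_k-\zeta_k)\in\mathcal E(Q_0)$, and in the limit $(\mu,A\eta^*)\in\mathcal E(Q_0)$. By (15), adding a suitable element of $Q_0^\perp$ to $\mu$ gives (12), with the multiplier $\theta$. □

### 3.3 Proof of the multiplier rule and a solvability theorem

We return to the general setting, with $\bar z\in M(0,0)$ satisfying (A1) and (A2). Near $\bar z$, the constraint (2) is equivalent to $\tilde g(z):=\Xi(g(z))\in Q$. This reformulation does not change $\Gamma$ near $\bar\omega$. It also preserves Robinson stability, because $\Xi$ is metrically regular at $\bar q$. Let $c$ and $\Gamma_k$ be as in Proposition 3.6, applied to the reduced system after a translation.

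**Lemma 3.7.** *Let $t_k\downarrow0$, and let $\pi_k=(\alpha_k,w_k,\nu_k)$ be continuous mappings from $\Gamma_k$ into the unit sphere. Assume that, uniformly in $\omega=(z,\eta)\in\Gamma_k$,*

$$\alpha_k(\omega)(F(z)-F(\bar z))+\langle w_k(\omega),G(z)+\eta\rangle+\langle\nu_k(\omega),\Phi(z)-\Phi(\bar z)\rangle\ge-o(t_k).\tag{26}$$

*Then there are $\omega_k\in\Gamma_k$ and a cluster point $(\alpha,w,\nu)$ of $\pi_k(\omega_k)$ that satisfies (9)–(11) for some $\lambda\in\Lambda$ and some $\mu$.*

*Proof.* Define

$$\sigma_k:=-\big(\alpha_k\nabla F(\bar z)+\nabla G(\bar z)^Tw_k+\nabla\Phi(\bar z)^T\nu_k,\ w_k\big).$$

Linearizing (26) at $\bar\omega$ gives (13). Apply Proposition 3.6 and pass to a further subsequence along which $\pi_k(\omega_k)\to(\alpha,w,\nu)$. We obtain $\theta$ and $\tilde\mu$ such that $\lambda:=\nabla\Xi(\bar q)^T\theta\in\Lambda$, $(\tilde\mu,-\nabla\Xi(\bar q)d)\in\mathcal E(Q_0)$, and

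$$0\in\alpha\nabla F(\bar z)+\nabla G(\bar z)^Tw+\nabla\Phi(\bar z)^T\nu+\nabla^2\langle\theta,\tilde g\rangle(\bar z)\hat w+\nabla\tilde g(\bar z)^T\tilde\mu+N_X(\bar x)\times\{0\}.$$

With $\mu$ defined by (11), the classical chain rule gives

$$\nabla^2\langle\theta,\tilde g\rangle(\bar z)\hat w+\nabla\tilde g(\bar z)^T\tilde\mu=\nabla^2\langle\lambda,g\rangle(\bar z)\hat w+\nabla g(\bar z)^T\mu.$$

This proves (9). As noted after Theorem 3.1, (10) follows from (11). □

*Proof of Theorem 3.1.* Take any sequence $t_k\downarrow0$. On $\Gamma_k$ define

$$\Psi_k(z,\eta):=\big(F(z)-F(\bar z)+t_k^2,\ G(z)+\eta,\ \Phi(z)-\Pi_\Omega(\Phi(z))\big).$$

If $(r,s)$ denotes the last two blocks, then $z\in M(r,s)$. Set

$$\mathcal D:=\begin{cases}\{(\alpha,w,\nu)\mid\|(w,\nu)\|\le\kappa\alpha\}&\text{if (5) holds},\\\{(\alpha,w,\nu)\mid\alpha\ge0\}&\text{otherwise}.\end{cases}$$

The polar $\mathcal D^\circ$ is $\{(\tau,r,s)\mid\tau\le-\kappa\|(r,s)\|\}$ in the first case and $\{(\tau,0,0)\mid\tau\le0\}$ in the second. For large $k$, the mapping $\Psi_k$ takes no value in $\mathcal D^\circ$. This follows from (5) in the first case and from local optimality in the second. Hence

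$$\pi_k=(\alpha_k,w_k,\nu_k):=\Pi_{\mathcal D}(\Psi_k)/\|\Pi_{\mathcal D}(\Psi_k)\|$$

is well defined and continuous, and $\langle\pi_k,\Psi_k\rangle>0$.

The projection onto $\mathcal D$ multiplies the last two blocks by a nonnegative scalar. Therefore $\nu_k\in N_\Omega(\Pi_\Omega(\Phi(z)))$. Since $\Phi(\bar z)\in\Omega$, this implies

$$\langle\nu_k,\Phi(z)-\Phi(\bar z)\rangle\ge\langle\nu_k,\Phi(z)-\Pi_\Omega(\Phi(z))\rangle.$$

So (26) holds with right-hand side $-t_k^2$.

Lemma 3.7 now provides a unit vector $(\alpha,w,\nu)\in\mathcal D$ satisfying (9)–(11). Since $\operatorname{gr}N_\Omega$ is closed, $\nu\in N_\Omega(\Phi(\bar z))$. If (5) holds, every nonzero element of $\mathcal D$ has $\alpha>0$, and we divide $(\alpha,w,\mu,\tilde\mu,\nu)$ by $\alpha$. □

The same lemma yields an existence result for degenerate generalized equations. It requires no monotonicity of $G$.

**Theorem 3.8.** *Let $\bar z\in M(0,0)$ satisfy (A1) and (A2). Assume that every solution of (9) and (11) with $\alpha=0$, $\lambda\in\Lambda$ and $\nu\in N_\Omega(\Phi(\bar z))$ has $(w,\nu)=0$. Then there is $L>0$ such that, for all small $(r,s)$, the set $M(r,s)$ is nonempty and*

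$$\operatorname{dist}(\bar z,M(r,s))\le L\|(r,s)\|.$$

*Proof.* Otherwise there are $(r_k,s_k)$ with $0<\|(r_k,s_k)\|\le k^{-2}$ such that $M(r_k,s_k)$ does not meet $\mathbb B(\bar z,ct_k)$, where $t_k:=k\|(r_k,s_k)\|/c\to0$. The mapping

$$(z,\eta)\mapsto\big(G(z)+\eta-r_k,\ \Phi(z)-s_k-\Pi_\Omega(\Phi(z)-s_k)\big)$$

then has no zero on $\Gamma_k$. Let $(w_k,\nu_k)$ be its normalization, and put $\alpha_k:=0$. We have $\nu_k\in N_\Omega(\Pi_\Omega(\Phi(z)-s_k))$. The left-hand side of (26) is at least $-\|r_k\|-\|s_k\|=-o(t_k)$. Lemma 3.7 gives a solution of (9) and (11) with $\alpha=0$, $\nu\in N_\Omega(\Phi(\bar z))$ and $\|(w,\nu)\|=1$. This contradicts the assumption. □

### 3.4 The role of reducibility

Conditions (9) and (10) make sense for every closed convex set $K$. Without (A1) they can fail, even if $g$ is linear and independent of $x$.

**Example 3.9.** Let $\varepsilon\in(0,1)$ be rational. For $\xi\in\mathbb R^2\setminus\{0\}$, define $\varrho=\varrho(\xi)>0$ by $\xi_1^2\varrho^{-2}+\xi_2^2\varrho^{-2-2\varepsilon}=1$. Put

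$$\phi(\xi):=\tfrac12\xi_1^2+\xi_1\xi_2\varrho^{-\varepsilon}+\xi_2^2\varrho^{-2\varepsilon},\qquad\phi(0):=0.$$

This function is semialgebraic and smooth away from the origin. As $\varepsilon\downarrow0$, its Hessian converges, uniformly on the unit circle, to

$$\begin{pmatrix}1&1\\1&2\end{pmatrix}=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}^{-1}.$$

Fix $\varepsilon$ so small that, on the unit circle, $\nabla^2\phi$ is positive definite and the upper left entry of its inverse is at least $\frac32$.

With $T_r:=\operatorname{diag}(r,r^{1+\varepsilon})$ we have $\phi(T_r\xi)=r^2\phi(\xi)$. Therefore

$$\nabla\phi(T_r\xi)=\operatorname{diag}(r,r^{1-\varepsilon})\nabla\phi(\xi),$$

$$\nabla^2\phi(T_r\xi)^{-1}=\operatorname{diag}(1,r^\varepsilon)\,\nabla^2\phi(\xi)^{-1}\operatorname{diag}(1,r^\varepsilon).$$

So $\phi$ is strictly convex and continuously differentiable, with $\nabla\phi(0)=0$. The inverse $\chi:=(\nabla\phi)^{-1}$ is continuous near $0$ and has a bounded Jacobian on a punctured neighbourhood. Hence it is Lipschitz continuous near $0$. Its Clarke Jacobian at $0$ consists of matrices $\operatorname{diag}(\tau,0)$ with $\tau\ge\frac32$.

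Now take

$$K:=\operatorname{epi}\phi,\qquad g(y):=(y_1,0,y_2),\qquad f(x,y):=\tfrac12\|y-(x,-1)\|^2,\qquad F:=x-2y_1+y_2.$$

Then $C=\{y\mid y_2\ge y_1^2/2\}$ and $g(0,1)\in\operatorname{int}K$. Thus (A2) holds, and $M$ is calm. Feasible points satisfy $y_2=y_1^2/2$ and $x=2y_1+y_1^3/2$, so $F=(y_1^2+y_1^3)/2$ on the feasible set. Hence $\bar z=0$ is a local solution. Its only lower level multiplier is $\lambda=(0,0,-1)$.

Near $(0,\lambda)$, the graph of $N_K$ is the image of a neighbourhood of $(0,0,1)$ in $\operatorname{gr}\nabla\phi\times\mathbb R$ under the $C^1$ embedding

$$(\xi,\xi^*,s)\mapsto(\xi,\phi(\xi),s\xi^*,-s).$$

Pulling back normals, we see that $\mu\in D^*N_K(0,\lambda)(d)$ implies $d_3=0$ and $-(d_1,d_2)\in D^*\chi(0)(-(\mu_1,\mu_2))$. The coderivative of a Lipschitz mapping is contained in the action of the transposed Clarke Jacobian [18, Th. 9.62]. Thus $d_1=\tau\mu_1$ for some $\tau\ge\frac32$.

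On the other hand, $d=(w_1,0,w_2)$, and (9) gives $w_1=\alpha=\mu_1$. It follows that $\alpha=0$ and $w=0$. So even the Fritz John assertion of Theorem 3.1 fails.

## 4 A discrete total variation problem

We consider the problem of learning the filters of a denoising model:

$$\min\{F(x,y)\mid x\in X,\ y=S(x)\},\qquad S(x):=\arg\min_y\Big\{\tfrac12\|y-b\|^2+\sum_{j=1}^l\|B_j(x)y\|\Big\}.\tag{27}$$

Here $b$ is a noisy image, and the matrices $B_j(x)$ are twice continuously differentiable in $x$. As before, $F$ is continuously differentiable and $X$ is a convex polyhedron.

If $B_j(x)$ is a weighted discrete gradient at the pixel $j$, then the regularizer is the isotropic total variation. Optimality conditions for learning such weights were studied in [3]. In (27) the entire matrices may depend on $x$, so their kernels may move. Degeneracy arises naturally: on a flat part of the image, the differences around a closed loop of pixels are linearly dependent. The following theorem needs no qualification condition.

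**Theorem 4.1.** *Let $(\bar x,\bar y)$ be a local solution of (27), and put $B_j:=B_j(\bar x)$. Then there are $w$, $\mu_j$ and $n_j$, with $\|n_j\|\le1$ and $\langle n_j,B_j\bar y\rangle=\|B_j\bar y\|$, such that*

$$\begin{aligned}0&=\bar y-b+\sum\nolimits_jB_j^Tn_j,\\0&=\nabla_yF(\bar x,\bar y)+w+\sum\nolimits_jB_j^T\mu_j,\\0&\in\nabla_xF(\bar x,\bar y)+\sum\nolimits_j\nabla_x\big(\langle n_j,B_j(\cdot)w\rangle+\langle\mu_j,B_j(\cdot)\bar y\rangle\big)(\bar x)+N_X(\bar x).\end{aligned}$$

*If $B_j\bar y\ne0$, then*

$$\mu_j=\|B_j\bar y\|^{-1}(I-n_jn_j^T)B_jw.$$

*If $B_j\bar y=0$ and $B_jw\ne0$, then*

$$\|n_j\|=1,\qquad B_jw\in\mathbb Rn_j,\qquad\langle\mu_j,n_j\rangle\le0\le\langle\mu_j,B_jw\rangle.$$

*Proof.* Write the lower level problem in the variables $(y,\tau)$ as

$$\min\Big\{\tfrac12\|y-b\|^2+\sum\nolimits_j\tau_j\ \Big|\ (\tau_j,B_j(x)y)\in\mathbb L,\ j=1,\dots,l\Big\},$$

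where $\mathbb L:=\{(\tau,q)\mid\tau\ge\|q\|\}$. Assumption (A2) holds because feasibility can be restored by increasing $\tau$. For (A1), use $\Xi_j(\tau,q)=\tau-\|q\|$ with the cone $\mathbb R_+$ if $B_j\bar y\neq0$, and the identity with the cone $\mathbb L$ otherwise.

To verify calmness, let $(x,y,\tau)$ solve the generalized equation with a small perturbation $(r,r')$. Then $\tau_j=\|B_j(x)y\|$, and there are subgradients $n_j$ of the norm at $B_j(x)y$ with

$$y-b+\sum\nolimits_jB_j(x)^Tn_j=r+\sum\nolimits_jr_j'B_j(x)^Tn_j.$$

Strong convexity gives $\|y-S(x)\|\le\|r\|+\sum_j|r_j'|\,\|B_j(x)\|$. A linear estimate for $\tau$ follows. Hence $M$ is calm, and Theorem 3.1 applies with $\alpha=1$.

The lower level multiplier has blocks $(-1,n_j)$, which gives the first equation and the stated properties of $n_j$. Denote the adjoint variable by $(w,w')$. The $\tau$-components of (9) show that the blocks of $\mu$ have the form $(0,\mu_j)$. The other components of (9) are the two adjoint relations.

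The face $Q_0$ is a product of faces, so (11) splits into blocks. If $B_j\bar y\ne0$, the corresponding block reads

$$(0,\mu_j)=\big(0,\|B_j\bar y\|^{-1}(I-n_jn_j^T)B_jw\big)+\tilde\mu_j(1,-n_j).$$

Thus $\tilde\mu_j=0$, and the formula for $\mu_j$ follows.

If $B_j\bar y=0$, then by (8) the $j$th factor of $Q_0$ is either $\{0\}$ or the ray $\mathbb R_+(1,n_j)$ with $\|n_j\|=1$. In the first case $B_jw=0$. In the second, (7) gives $B_jw=w_j'n_j$, $\langle\mu_j,n_j\rangle\le0$ and $w_j'\langle\mu_j,n_j\rangle\ge0$. □

## 5 Conclusions

For cone reducible and Robinson stable lower level constraints in finite dimensions, calmness of the multiplier-free perturbation mapping suffices for explicit M-stationarity. The constant rank and nondegeneracy assumptions used for the chain rule (3) are not needed for the optimality conditions. Theorem 3.1 asserts only that a suitable lower level multiplier exists, and Example 3.5 shows that it cannot be prescribed. We leave open how to compute it efficiently, and for which nonreducible sets $K$ conditions (9) and (10) remain necessary.
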